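# Globally Convergent Offline Reinforcement Learning at the Optimal Rate with One-Sided Bellman Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for soft Bellman residual minimization are known to converge globally when their objective satisfies a Polyak–Łojasiewicz (PL) inequality. The resulting value-error bounds have uncontrolled constants, and the inequality can fail for a one-dimensional linear class. We remove this requirement by penalizing only the positive part of the residual. For every $d$-dimensional linear class, under realizability and single-policy concentrability alone, a single pass over $n$ transitions from any initialization achieves

$$\mathbb E\|\hat Q-Q^*\|_{2,\pi^*}^2\le(1+o(1))\,\frac{C_\Pi\,d\,\sigma^2}{(1-\sqrt\gamma)^2\,n}.$$

Here $C_\Pi$ is the concentrability coefficient and $\sigma^2$ bounds the variance of the optimal Bellman target. No estimator attains a smaller worst-case constant. When an auxiliary class represents the residuals, we also prove a finite-sample bound with polynomial constants. It holds at every temperature, including zero, and covers infinite-dimensional and misspecified classes.

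## 1 Introduction

In medicine, recommendation and control, a decision rule must often be learned from past records, because trying new actions is too costly. *Offline reinforcement learning (RL)* studies this problem. Large state spaces force the learner to approximate the value function, and dynamic programming can then diverge on off-policy data.

Bellman residual minimization (BRM) responds by descending a fixed loss, the mean squared Bellman residual, using an auxiliary regression to remove sampling bias (Antos et al., 2008; Dai et al., 2018). This loss is nonconvex. For the ascent–descent method `Off-GLADIUS`, Anonymous (2026, Theorem 5.4) states that $N$ transitions and $T$ iterations give

$$\mathbb E\|\hat Q-Q^*\|_{2,\pi^*}^2=O(T^{-\alpha})+O(1/N)+O(1/T),\qquad \alpha\le 1/2. \tag{1}$$

Kang and Jang (2026) obtain the faster rate $O(1/N+1/T)$ for the residual.

Both analyses rest on a PL inequality for the empirical objective. Both need the auxiliary class to represent Bellman backups, in order to identify that objective with the residual. Moreover, the constant in (1) comes from a compactness argument, so its dependence on dimension, horizon and temperature is unknown. We therefore ask:

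*Do realizability and coverage alone permit global convergence, and what is the best attainable error?*

We answer both parts for linear classes, using a different ascent–descent method.

- **The exact rate.** We replace (1) by $(1+o(1))C_\Pi d\sigma^2/((1-\sqrt\gamma)^2\min\{N,T\})$. No PL inequality, Jacobian conditioning or auxiliary realizability is assumed (Theorem 5.3). The constant is optimal (Theorem 6.1).
- **A finite-sample bound.** Under auxiliary realizability, we prove a bound with explicit polynomial constants that does not deteriorate as the temperature vanishes (Theorem 5.5). Proposition 6.2 gives corresponding lower bounds.
- **Nonlinear classes.** For arbitrary classes, we make the residual-to-value conversion behind (1) global and explicit (Proposition 5.6).

Sections 2 and 3 give the setting and the objective. Section 4 describes the method, Section 5 its guarantees, and Section 6 the lower bounds. Proofs are in Appendix A, and Appendix B discusses earlier work.

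## 2 Problem Settings

### 2.1 Setup

**Notations.** We write $u_+=\max\{u,0\}$ and $u_-=(-u)_+$, coordinatewise or pointwise. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

**Markov Decision Process.** The process $(\mathcal S,\mathcal A,P,\nu_0,\gamma,r)$ has a Borel state space in a Euclidean space, finitely many actions and a discount $\gamma\in(0,1)$. Write $x=(s,a)$. The observed reward $R$ is bounded and has conditional mean $r(x)$; it may be deterministic. The occupancy of a policy is $d^\pi=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P_\pi(x_h\in\cdot)$, and $\|\cdot\|_{p,\pi}$ is the norm of $L_p(d^\pi)$.

**Policy and Value Functions.** At temperature $\lambda>0$, define

$$V^Q(s)=\lambda\log\sum_a\exp(Q(s,a)/\lambda),\qquad b_Q(x)=r(x)+\gamma\,\mathbb E[V^Q(s')\mid x]-Q(x).$$

Let $Q^*$ be the bounded solution of $b_Q=0$, let $V^*=V^{Q^*}$, and let $\pi^*=\exp((Q^*-V^*)/\lambda)$. At $\lambda=0$, set $V^Q=\max_aQ$ and let $\pi^*$ be any fixed policy that is greedy for $Q^*$. Write $(P_*f)(x)=\mathbb E[f(s',a')\mid x]$ with $a'\sim\pi^*(\cdot\mid s')$.

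### 2.2 Offline Reinforcement Learning

The data are $N$ independent transitions $(x,R,s')$ with $x\sim\mu:=d^{\pi_b}$. Neither the behavior policy $\pi_b$ nor $\nu_0$ is known. Unless stated otherwise, the class is

$$Q_\theta=Q_0+\langle\phi,\theta\rangle,\qquad\theta\in\Theta.$$

Here $Q_0$ is known and bounded, $\|\phi(x)\|\le1$, and $\Theta$ is a bounded closed convex subset of a separable Hilbert space. Abbreviate $V_\theta=V^{Q_\theta}$ and $b_\theta=b_{Q_\theta}$. The temporal difference

$$\delta_\theta=R+\gamma V_\theta(s')-Q_\theta(x)$$

has conditional mean $b_\theta(x)$. Let $B$ be a known bound on the diameter of $\Theta$ and on $|\delta_\theta|$ for all $\theta\in\Theta$. At $\lambda=0$, $\nabla V_\theta(s)$ denotes the feature of a greedy action under a fixed tie-breaking rule.

## 3 One-Sided Bellman Residual Minimization

The residual $b_Q$ is convex in $Q$. Its positive part is therefore convex, although its square need not be. We compensate for discarding the negative part by also minimizing

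$$\ell(Q):=(1-\gamma)\,\mathbb E_{\nu_0}[V^Q-V^*].$$

Since $\mu$ is an occupancy, this convex function can be sampled up to an additive constant:

$$\ell(Q)=\mathbb E[V^Q(s)-\gamma V^Q(s')]-\text{const}. \tag{2}$$

The next lemma shows that the two terms together control the error. It adapts the penalty argument of smoothed approximate linear programming (Desai et al., 2012).

**Lemma 3.1 (One-sided error bound).** *Let $\lambda\ge0$, let $Q$ be bounded, and put $e=Q-Q^*$ and $f=e-\gamma P_*e$. Then $b_Q\ge-f$, and*

$$\|f\|_{1,\pi^*}\le\ell(Q)+2\|f_-\|_{1,\pi^*}\le\ell(Q)+2\|(b_Q)_+\|_{1,\pi^*}.$$

*Proof.* Convexity gives $V^Q(s)-V^*(s)\ge\sum_a\pi^*(a\mid s)e(s,a)$. Hence $b_Q=b_Q-b_{Q^*}\ge-f$. For bounded $h$, the occupancy satisfies

$$\mathbb E_{d^{\pi^*}}h=(1-\gamma)\mathbb E_{\nu_0,\pi^*}h+\gamma\,\mathbb E_{d^{\pi^*}}P_*h. \tag{3}$$

Thus $\mathbb E_{d^{\pi^*}}f=(1-\gamma)\mathbb E_{\nu_0,\pi^*}e\le\ell(Q)$. Now use $|f|=f+2f_-$. □

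The bound is linear in the error. An optimization accuracy of $T^{-1/2}$ will therefore give a squared error of order $1/T$.

## 4 Algorithm

Algorithm 1 descends (2) plus a nonnegatively weighted temporal difference. The weight grows wherever past residuals have been positive. Each iteration uses one fresh transition.

**Algorithm 1** One-sided ascent–descent

**Require:** number of iterations $T$, ascent step $\tau_2$, any $\theta_1\in\Theta$

1. Set $z_1=0$.
2. For $t=1,\dots,T$, read $(x_t,R_t,s_t')$ and form $w_t$ and $U_t$ by one of the options below.
   - **Descent step.** With all gradients taken at $\theta_t$, set
$$G_t=\nabla V_\theta(s_t)-\gamma\nabla V_\theta(s_t')+w_t(x_t)\nabla\delta_\theta,\qquad \theta_{t+1}=\operatorname{Proj}_\Theta(\theta_t-\tau_{1,t}G_t).$$
Here $\tau_{1,t}=B(\sum_{i\le t}\|G_i\|^2)^{-1/2}$, and no move is made while the sum is zero.
   - **Ascent step.** Set $z_{t+1}=z_t+\tau_2U_t$.
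3. **Return** $\bar\theta=T^{-1}\sum_{t\le T}\theta_t$.

**Partition option.** Fix nested partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\mathcal S\times\mathcal A$ that generate its σ-field and satisfy $|\mathcal P_j|\le2^j$. Repeated bisection provides such a sequence. Let $J=\lceil\frac12\log_2T\rceil$. Let $\chi(x)$ have coordinates $\mathbf 1_A(x)/(j+1)$ for $j\le J$ and $A\in\mathcal P_j$, so that $\|\chi\|\le1$. Set

$$w_t(x)=\langle(z_t)_+,\chi(x)\rangle,\qquad U_t=\delta_{\theta_t}\chi(x_t).$$

**Regression option.** Let $\psi$ be auxiliary features in a separable Hilbert space, with $\|\psi\|\le1$. Estimate $\Sigma=\mathbb E_\mu[\psi\otimes\psi]$ by the average $\hat\Sigma$ over $T$ additional transitions. Now $z_t$ is a function of $x$. For a ridge parameter $\rho>0$, set

$$w_t=(z_t)_+,\qquad U_t=\delta_{\theta_t}\big\langle\psi(\cdot),(\hat\Sigma+\rho I)^{-1}\psi(x_t)\big\rangle.$$

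To reach the optimal constant, we follow Algorithm 1 by one Newton correction.

**Algorithm 2** Ascent–descent with a final correction

**Require:** $n$ transitions, split into three blocks of size $k=\lfloor n^{3/4}\rfloor$ and one of size $n-3k$

1. On block 1, run Algorithm 1 with the partition option and $\tau_2=1/(B\sqrt k)$. Call the output $\tilde\theta$.
2. On block 2, average $-\nabla\delta_{\tilde\theta}$ within each cell of $\mathcal P_J$. This defines $\hat g(x)$, with value zero on empty cells.
3. On block 3, let $\hat\Gamma$ be the average of $-\hat g(x)\nabla\delta_{\tilde\theta}^\top$.
4. On block 4, let $\hat v$ be the average of $\hat\Gamma^\dagger\hat g(x)\delta_{\tilde\theta}$, where $\dagger$ denotes the pseudoinverse.
5. **Return** $\hat\theta=\tilde\theta+\hat v$ if $\|\hat v\|\le1$, and $\hat\theta=\tilde\theta$ otherwise.

In dimension $d$, each transition costs $O(d|\mathcal A|+d^2+\log n)$ arithmetic operations, one cell lookup and at most one projection. One pseudoinverse is computed. Algorithm 2 does not need to know $C_\Pi$.

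## 5 Theoretical Analysis

**Assumption 5.1 (Realizability with error $\zeta$).** Some $\theta^\star\in\Theta$ satisfies $\|Q_{\theta^\star}-Q^*\|_\infty\le\zeta$.

**Assumption 5.2 (Single-policy concentrability).** $d^{\pi^*}\le C_\Pi\,\mu$.

With $\zeta=0$, these are the first two assumptions of Anonymous (2026). Let $\sigma^2$ be an almost sure bound on $\operatorname{Var}(R+\gamma V^*(s')\mid x)$.

**Theorem 5.3 (Global convergence with the exact constant).** *Let $\lambda>0$ and $\Theta\subset\mathbb R^d$. Suppose Assumption 5.1 holds with $\zeta=0$ and Assumption 5.2 holds. Given $N$ transitions and a budget of $T$ single-transition updates, run Algorithm 2 with $n=\min\{N,T\}$. From every initialization, as $n\to\infty$,*

$$\mathbb E\|Q_{\hat\theta}-Q^*\|_{2,\pi^*}^2\le\frac{C_\Pi\,d\,\sigma^2}{(1-\sqrt\gamma)^2\,n}+o(1/n).$$

The remainder depends on the instance.

**Remark 1 (The hypotheses do not imply PL).** Take $\lambda=1$, actions $\{-1,0,1\}$ and deterministic transitions $s_0\to s_1\to\perp$, where $s_0$ is initial and $\perp$ is absorbing. The only nonzero rewards are $r(s_1,a)=a$. For $\theta\in[-2,2]$, let $Q_\theta(s_1,a)=a\theta$ and $Q_\theta=Q^*$ elsewhere. Let $\pi_b$ play each of $\pm1$ with probability $p/2$ at $s_1$, and be uniform elsewhere. With $v(\theta)=\log(1+2\cosh\theta)$,

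$$\mathbb E_\mu b_\theta^2=(1-\gamma)\big[\gamma^2(v(\theta)-v(1))^2+\gamma p(\theta-1)^2\big].$$

For small $p>0$, this is smaller at $-1$ than at $-2$ and $0$. It therefore has a nonglobal local minimum in $(-2,0)$, while Theorem 5.3 applies.

For a bound that is uniform over instances, we use the auxiliary class.

**Assumption 5.4 (Auxiliary realizability).** For each $\theta\in\Theta$, some $u$ with $\|u\|\le B$ satisfies $\|b_\theta-\langle\psi,u\rangle\|_{2,\pi_b}\le\zeta$.

Suppose rewards are deterministic and a bounded linear class with features $\varphi_\xi$ contains every $\mathbb E[V_\theta(s')\mid x]$, as debiased BRM requires. Then Assumption 5.4 holds for a rescaling of $\psi=(r-Q_0,\varphi_\xi,\phi)$ and a suitable $B$. This choice is implementable because $\psi$ is evaluated only at logged pairs.

Call $m\ge1$ an *effective dimension* if $\operatorname{tr}(\Sigma(\Sigma+\frac mTI)^{-1})\le m$. Both $\dim\psi$ and $\sqrt T$ qualify. Let $\kappa\ge1$ be any constant with

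$$\|\langle\phi,v\rangle\|_{2,\pi^*}\le\kappa\|\langle\phi,v\rangle\|_{1,\pi^*}\qquad\text{for all }v.$$

This condition is invariant under linear reparameterization. By Hölder's inequality, it follows from the kurtosis bound $\|\langle\phi,v\rangle\|_{4,\pi^*}^2\le\kappa\|\langle\phi,v\rangle\|_{2,\pi^*}^2$. In finite dimension, some finite $\kappa$ always works.

**Theorem 5.5 (Finite-sample bound at every temperature).** *Let $\lambda\ge0$, let $2T\le N$, and suppose Assumptions 5.1, 5.2 and 5.4 hold. Let $m$ be an effective dimension and put $\epsilon_T^2=B^2m/T+\zeta^2$. Run Algorithm 1 with the regression option, $\rho=m/T$ and $\tau_2=\sqrt{C_\Pi}/(\epsilon_TT)$. Then*

$$\mathbb E\|Q_{\bar\theta}-Q^*\|_{1,\pi^*}^2\lesssim\frac{C_\Pi\log^2(3T)}{(1-\gamma)^2}\Big(\frac{B^2m}{T}+\zeta^2\Big), \tag{4}$$

$$\mathbb E\|Q_{\bar\theta}-Q^*\|_{2,\pi^*}^2\lesssim\frac{C_\Pi\,\kappa^2\log^2(2\kappa)}{(1-\gamma)^2}\Big(\frac{B^2m}{T}+\zeta^2\Big). \tag{5}$$

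The temperature and the number of actions have no explicit role in either bound.

Theorem 5.5 also applies to tangent models of wide networks. Suppose a network realizes $Q^*$ within distance $D$ of its initialization, and its parameter Hessian is bounded by $B_2$ on that ball at all inputs. By Taylor's theorem, its tangent model satisfies Assumption 5.1 with $\zeta\le B_2D^2/2$. The same argument applies to the auxiliary network.

The next result requires no structure on the class.

**Proposition 5.6 (Global subregularity).** *Let $\lambda>0$ and suppose Assumption 5.2 holds. For $D\ge0$, every bounded $Q\le Q^*+D$ satisfies*

$$\|Q-Q^*\|_{2,\pi^*}^2\le\frac{C_\Pi\exp(2D/\lambda)}{(1-\sqrt\gamma)^2}\,\mathbb E_\mu b_Q^2.$$

Lemma A.5 of Anonymous (2026) gives such an inequality only within distance $\frac\lambda2\log\frac1\gamma$ of $Q^*$. Proposition 5.6 replaces both that lemma and the compactness argument behind (1), including for deep networks.

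**Sketch of Proof of Theorems 5.3 and 5.5.**

*(I) Convex drift.* The weighted residual appears with opposite signs in the descent and ascent estimates and cancels. Both $\ell$ and the tested positive residual are then $O(T^{-1/2})$.

*(II) From tested residuals to values.* With regression, Lemma 3.1 applies directly. With partitions, $b_\theta$ dominates its linearization at $\theta^\star$, which lies in a fixed finite-dimensional space. One fixed partition approximates that space to constant relative accuracy, and this suffices. No completeness assumption is needed.

*(III) The constant.* The correction makes the bias negligible. It leaves a variance of at most $d\sigma^2/n$ in the linearized residual norm. Passing to value error costs the factor $C_\Pi/(1-\sqrt\gamma)^2$.

## 6 Optimality

An instance consists of an MDP, a behavior policy and a function class.

**Theorem 6.1 (The constant is exact).** *Fix $\gamma\in(0,1)$, $\lambda,\sigma>0$, $d\ge1$ and $C_\Pi>1$. For every sequence of estimators $\hat Q_N$,*

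$$\sup\ \limsup_{N\to\infty}\ N\,\mathbb E\|\hat Q_N-Q^*\|_{2,\pi^*}^2\ge\frac{C_\Pi\,d\,\sigma^2}{(1-\sqrt\gamma)^2}.$$

*The supremum is over instances satisfying the hypotheses of Theorem 5.3 with these parameters. Finite MDPs with deterministic rewards suffice.*

The instance is fixed before $N$ grows, exactly as in Theorem 5.3.

**Proposition 6.2 (Finite-sample lower bounds).** *The following worst-case bounds hold over instances satisfying the assumptions of Theorem 5.5 with $\zeta=0$.*

*(a) Let $\gamma\ge1/2$ and $N\ge C_\Pi m^2/(1-\gamma)^2$. With $B=2$, $\kappa=4$ and $\dim\psi=m$, every estimator has $\mathbb E\|\hat Q-Q^*\|_{2,\pi^*}^2\gtrsim C_\Pi m/((1-\gamma)^2N)$.*

*(b) Let $\lambda=0$, $\gamma=1/2$ and $N^{-1/2}\le p\le1$. With $B,m,C_\Pi\lesssim1$ and $\kappa^2\asymp1/p$, every estimator of the form $Q_{\hat\theta}$ has $\mathbb E\|Q_{\hat\theta}-Q^*\|_{2,\pi^*}^2\gtrsim\kappa^2/N$.*

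Thus (5) is optimal up to a constant when $\kappa$ is bounded. The factor $\kappa^2$ cannot be dropped from (5) by any method that returns a member of the class.

## 7 Conclusion

For linear classes, realizability and single-policy concentrability suffice for global convergence at the parametric rate. The best worst-case constant is $C_\Pi d\sigma^2/(1-\sqrt\gamma)^2$, and a single pass over the data attains it.

The convergence results concern Algorithms 1 and 2, rather than `Off-GLADIUS`, and assume independent transitions. The remainder in Theorem 5.3 is not uniform over instances. For neural networks, we remove the PL condition only through their tangent models. Doing so for networks that learn their features remains open.

## A Technical Proofs

For a random element $X$, write $|X|_p=(\mathbb E\|X\|^p)^{1/p}$. Besides elementary concentration and testing bounds, we use three published inequalities.

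- **Burkholder's inequality** (Burkholder, 1988), combined with Minkowski's. For $p\ge2$, Hilbert-valued martingale differences satisfy $|\sum_iD_i|_p\le(p-1)(\sum_i|D_i|_p^2)^{1/2}$.
- **Rosenthal's inequality** (Pinelis, 1994). For $p\ge2$, independent centered Hilbert-valued variables satisfy $|\sum_iY_i|_p^p\le c_p[(\sum_i|Y_i|_2^2)^{p/2}+\sum_i|Y_i|_p^p]$.
- **The van Trees inequality** (Gill and Levit, 1995), with a product cosine-squared prior. Consider a smooth model indexed by a cube of side $2h$ in $\mathbb R^d$. Suppose one sample has Fisher information at most $I$ about each coordinate. Then every estimator from $N$ samples has $\sup_\beta\mathbb E_\beta\|\hat\beta-\beta\|^2\ge d/(NI+10/h^2)$.

### A.1 Common ingredients

**Lemma A.1 (Inverting the linearized equation).** *For bounded $e$, $f=e-\gamma P_*e$ and every integer $q\ge1$,*

$$\|e\|_{2,\pi^*}\le\frac{\|f\|_{2,\pi^*}}{1-\sqrt\gamma},\qquad \|e\|_{1,\pi^*}\le q\|f\|_{1,\pi^*}+\gamma^{q/2}\|e\|_{2,\pi^*}.$$

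*Proof.* By (3) and Jensen's inequality, $\gamma P_*$ has norm at most $1$ on $L_1(d^{\pi^*})$ and at most $\sqrt\gamma$ on $L_2(d^{\pi^*})$. Apply these bounds to $e=f+\gamma P_*e$ and to $e=\sum_{i<q}(\gamma P_*)^if+(\gamma P_*)^qe$. □

We analyze the two options together. For partitions, $z_t$ is a Euclidean vector and we set $\mathsf Ah=\mathbb E_\mu[\chi h]$. For regression, $z_t\in L_2(\mu)$, we set $\mathsf Ah=h$, and we condition on $\hat\Sigma$. In both cases $\mathsf A$ is linear and order preserving, and

$$\mathbb E_\mu[w_th]=\langle(z_t)_+,\mathsf Ah\rangle. \tag{6}$$

Let $y_t=\|(z_t)_+\|$, and let $\mathbb E_t$ denote expectation given everything before transition $t$.

**Lemma A.2 (Drift bound).** *Suppose Assumption 5.1 holds. Let $p\in\{2,4\}$, $\epsilon\ge\max\{B/\sqrt T,\zeta\}$ and $L:=\tau_2\epsilon T\ge1$. Let $\Lambda>0$ be such that*

$$\mathcal E(\theta):=\ell(Q_\theta)+\Lambda\|(\mathsf Ab_\theta)_+\|\ge0\qquad\text{on }\Theta.$$

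*Assume also that:*

1. *$\mathbb E_t[w_t(x_t)^p]\le y_t^p$;*
2. *$\|\mathbb E_tU_t-\mathsf Ab_{\theta_t}\|\le\epsilon$ and $\mathbb E_t\|U_t\|^p\le(\epsilon\sqrt T)^p$;*
3. *$\big|\sum_{t\le T}\|U_t\|^2\big|_p\le2\epsilon^2T^2$.*

*Then $|\mathcal E(\bar\theta)|_p\lesssim\epsilon(L+\Lambda^2/L)$.*

*Proof.* Put $Y=\max_{t\le T+1}|y_t|_p$, which is finite by condition 2. Fix $t\le T$. Let $\bar\theta_t$ be the average of $\theta_1,\dots,\theta_t$, and let $W_t=\sum_{i\le t}\mathbb E_\mu[w_ib_{\theta_i}]$.

**Step 1 (descent).** Projection gives

$$\langle G_i,\theta_i-\theta^\star\rangle\le\frac{\|\theta_i-\theta^\star\|^2-\|\theta_{i+1}-\theta^\star\|^2}{2\tau_{1,i}}+\frac{\tau_{1,i}}2\|G_i\|^2.$$

The steps are nonincreasing and $\Theta$ has diameter at most $B$. Summation therefore yields

$$\sum_{i\le t}\langle G_i,\theta_i-\theta^\star\rangle\le\tfrac32B\Big(\sum_{i\le t}\|G_i\|^2\Big)^{1/2}.$$

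We have $\|G_i\|\le2+2w_i(x_i)$, so $|G_i|_p\le2(1+Y)$. The right side thus has $p$-norm at most $3B\sqrt T(1+Y)$. By Burkholder's inequality, replacing $G_i$ by $\mathbb E_iG_i$ on the left changes it by a term of $p$-norm at most $12B\sqrt T(1+Y)$.

By (2) and $w_i\ge0$, the vector $\mathbb E_iG_i$ is a subgradient at $\theta_i$ of the convex function $\ell(Q_\theta)+\mathbb E_\mu[w_ib_\theta]$. At $\theta^\star$, this function is at most $\zeta+2\zeta y_i$. The subgradient inequality and convexity of $\ell$ give

$$t\,\ell(Q_{\bar\theta_t})+W_t\le X_t,\qquad|X_t|_p\lesssim\epsilon T(1+Y). \tag{7}$$

**Step 2 (ascent).** The scalar inequality $(u+v)_+^2\le(u_++v)^2$ implies

$$y_{i+1}^2\le y_i^2+2\tau_2\langle(z_i)_+,U_i\rangle+\tau_2^2\|U_i\|^2.$$

Summing, and using (6) and condition 2,

$$\frac{y_{t+1}^2}{2\tau_2}\le W_t+\epsilon\sum_{i\le t}y_i+\sum_{i\le t}\langle(z_i)_+,U_i-\mathbb E_iU_i\rangle+\frac{\tau_2}2\sum_{i\le t}\|U_i\|^2.$$

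The last three terms have $p$-norms at most $\epsilon TY$, $6\epsilon TY$ and $\epsilon TL$. Since $1/\tau_2=\epsilon T/L$,

$$\frac{\epsilon T}{2L}y_{t+1}^2\le W_t+X_t',\qquad|X_t'|_p\lesssim\epsilon T(L+Y). \tag{8}$$

**Step 3 (the averaged residual).** Convexity of $b_\theta$ gives

$$t\,\mathsf Ab_{\bar\theta_t}\le\sum_{i\le t}\mathsf Ab_{\theta_i}=\frac{z_{t+1}}{\tau_2}+\sum_{i\le t}(\mathsf Ab_{\theta_i}-U_i).$$

By condition 2 and Burkholder's inequality,

$$t\,\|(\mathsf Ab_{\bar\theta_t})_+\|\le\frac{\epsilon T}Ly_{t+1}+X_t'',\qquad|X_t''|_p\le7\epsilon T. \tag{9}$$

**Step 4 (closing the estimate).** Add (7), (8) and $\Lambda$ times (9). The term $W_t$ cancels. Using $\Lambda y\le y^2/4+\Lambda^2$, we obtain

$$t\,\mathcal E(\bar\theta_t)+\frac{\epsilon T}{4L}y_{t+1}^2\le X_t+X_t'+\Lambda X_t''+\frac{\epsilon T\Lambda^2}L.$$

Both terms on the left are nonnegative. The right side has $p$-norm $\lesssim\epsilon T(L+Y+\Lambda^2/L)$. Since $|y_{t+1}|_p^2\le|y_{t+1}^2|_p$, maximizing over $t$ gives $Y^2\lesssim L^2+LY+\Lambda^2$. Hence $Y\lesssim L+\Lambda$. Taking $t=T$ proves the claim. □

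### A.2 Proof of Theorem 5.3

We first account for redundant features. Let $\mathcal V$ be the orthogonal complement of $\{v:\langle\phi,v\rangle=0\ \ d^{\pi^*}\text{-a.e.}\}$. Since $\lambda>0$, the policy $\pi^*$ gives every action positive probability. The laws of the logged states $s$ and $s'$ are therefore absolutely continuous with respect to the state marginal of $d^{\pi^*}$.

It follows that, almost surely, $\phi(s,a)$ and $\phi(s',a)$ lie in $\mathcal V$ for every $a$. The temporal differences, their gradients and the loss depend on $\theta$ only through its projection onto $\mathcal V$. If $\mathcal V=\{0\}$, the loss is zero, so assume otherwise. Write $\Delta(\theta)$ for the projection of $\theta-\theta^\star$ onto $\mathcal V$. Let $\Pi_j$ denote conditional expectation under $\mu$ given $\mathcal P_j$.

**Lemma A.3 (Global convergence without completeness).** *Under the hypotheses of Theorem 5.3, Algorithm 1 with the partition option and $\tau_2=1/(B\sqrt T)$ satisfies $\mathbb E\|\Delta(\bar\theta)\|^4=O(T^{-2})$.*

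*Proof.* **Step 1 (choosing one partition).** Let $g=\phi-\gamma P_*\phi$, which lies in $\mathcal V$ almost everywhere. By Lemma A.1, $\langle g,v\rangle$ vanishes $d^{\pi^*}$-a.e. for no nonzero $v\in\mathcal V$. Thus

$$\varsigma:=\min_{v\in\mathcal V,\ \|v\|=1}\|\langle g,v\rangle\|_{1,\pi^*}>0.$$

By martingale convergence, some fixed $j$ satisfies $2C_\Pi\,\mathbb E_\mu\|g-\Pi_jg\|\le\varsigma/2$. Take $T$ large enough that $J\ge j$.

**Step 2 (linear growth).** For $\theta\in\Theta$, write $\Delta=\Delta(\theta)$. The function $f$ of Lemma 3.1 equals $\langle g,\Delta\rangle$ almost everywhere, and $-\Pi_jf\le\Pi_jb_\theta$. That lemma and Assumption 5.2 give

$$\varsigma\|\Delta\|\le\ell(Q_\theta)+2C_\Pi\,\mathbb E_\mu f_-\le\ell(Q_\theta)+2C_\Pi\,\mathbb E_\mu(\Pi_jb_\theta)_++\tfrac\varsigma2\|\Delta\|.$$

By Cauchy–Schwarz,

$$\mathbb E_\mu(\Pi_jb_\theta)_+=\sum_{A\in\mathcal P_j}(\mathbb E_\mu[\mathbf 1_Ab_\theta])_+\le(j+1)2^{j/2}\|(\mathsf Ab_\theta)_+\|.$$

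Hence $\mathcal E(\theta)\ge\frac\varsigma2\|\Delta(\theta)\|$ for $\Lambda=2C_\Pi(j+1)2^{j/2}$, which does not depend on $T$.

**Step 3 (drift).** We have $w_t\le y_t$ pointwise, $\mathbb E_tU_t=\mathsf Ab_{\theta_t}$ and $\|U_t\|\le B$. Lemma A.2 applies with $p=4$, $\epsilon=B/\sqrt T$ and $L=1$. It yields

$$|\Delta(\bar\theta)|_4\lesssim\frac{B(1+\Lambda^2)}{\varsigma\sqrt T}.\qquad\square$$

**Lemma A.4 (Final correction).** *Under the hypotheses of Theorem 5.3, let $\Gamma=\mathbb E_\mu[gg^\top]$ and $\|v\|_\Gamma^2=v^\top\Gamma v$. Algorithm 2 satisfies*

$$\limsup_{n\to\infty}n\,\mathbb E\|\Delta(\hat\theta)\|_\Gamma^2\le d\sigma^2.$$

*Proof.* All vectors in lines 2–4 lie in $\mathcal V$, so we work on that space. There $\Gamma$ is invertible, by $\varsigma>0$ and Assumption 5.2. Put $\Delta=\Delta(\tilde\theta)$ and $\tilde g=-\nabla b_{\tilde\theta}$, and note that $g=-\nabla b_{\theta^\star}$. Lemma A.3 gives

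$$\mathbb E\|\Delta\|^4=O(k^{-2})=o(1/n).$$

The Hessian of $V_\theta$ has norm at most $1/\lambda$. Therefore, almost everywhere,

$$\|\tilde g-g\|\le\|\Delta\|/\lambda,\qquad|b_{\tilde\theta}+\langle\tilde g,\Delta\rangle|\le\|\Delta\|^2/\lambda. \tag{10}$$

Fix a small $\eta>0$. Below, constants in $O(\cdot)$ depend on the instance but not on $n$ or $\eta$.

**Step 1 (a good event).** Let $\Omega$ be the event, determined by the first three blocks, on which

$$\|\Delta\|\le\eta,\qquad\|\hat g-\Pi_J\tilde g\|_{L_2(\mu)}\le2\eta,\qquad\|\hat\Gamma-\mathbb E_\mu[\hat g\tilde g^\top]\|\le\frac{\log k}{\sqrt k}.$$

We claim that $\mathbb P(\Omega^c)=o(1/n)$. The first condition is handled by Markov's inequality for $\|\Delta\|^4$. The third is handled by Hoeffding's inequality conditional on blocks 1 and 2, since $\hat g$ and $\nabla\delta_{\tilde\theta}$ have norm at most $2$.

For the second condition, note that $\mathcal P_J$ has at most $2\sqrt k$ cells. Those of mass below $k^{-3/4}$ have total mass at most $2k^{-1/4}$, so their contribution tends to zero. Condition on block 1. By Chernoff's and Hoeffding's inequalities, every other cell receives at least $k^{1/4}/2$ samples and has estimation error at most $\eta$, except with total probability $O(\sqrt k\exp(-c\eta^2k^{1/4}))$ for some $c>0$. This proves the claim.

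Since $\Pi_Jg\to g$ in $L_2(\mu)$, (10) shows that on $\Omega$, for large $n$,

$$\|\hat g-g\|_{L_2(\mu)}=O(\eta),\qquad\|\hat\Gamma-\Gamma\|=O(\eta).$$

In particular, for small $\eta$ the matrix $\hat\Gamma$ has a bounded inverse on $\mathcal V$.

**Step 2 (bias).** Let $\mathbb E'$ denote expectation over block 4. On $\Omega$, (10) gives

$$\Delta+\mathbb E'\hat v=\hat\Gamma^{-1}\big(\hat\Gamma-\mathbb E_\mu[\hat g\tilde g^\top]\big)\Delta+O(\|\Delta\|^2)=O\big(k^{-1}\log^2k+\|\Delta\|^2\big).$$

Its squared norm, restricted to $\Omega$, has expectation $o(1/n)$.

**Step 3 (variance).** We have $\mathbb E[\delta_{\theta^\star}^2\mid x]\le\sigma^2$ and $|\delta_{\tilde\theta}-\delta_{\theta^\star}|\le2\|\Delta\|$. On $\Omega$,

$$\mathbb E'\|\hat v-\mathbb E'\hat v\|_\Gamma^2\le\frac{(\sigma+2\eta)^2}{n-3k}\,\mathbb E_\mu\|\hat\Gamma^{-1}\hat g\|_\Gamma^2\le\frac{(\sigma+2\eta)^2(d+O(\eta))}{n-3k},$$

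because $\mathbb E_\mu\|\Gamma^{-1}g\|_\Gamma^2=\dim\mathcal V\le d$.

**Step 4 (conclusion).** On $\Omega$, the vector $\hat v$ is an average of bounded independent terms with mean $O(\eta)$. For small $\eta$, the event $\|\hat v\|>1$ has exponentially small conditional probability. Since $\|\Delta(\hat\theta)\|\le B+1$ always, this event and $\Omega^c$ contribute $o(1/n)$. Otherwise $\Delta(\hat\theta)=\Delta+\hat v$. Combine Steps 2 and 3, let $n\to\infty$, and then let $\eta\to0$. □

*Proof of Theorem 5.3.* By Lemma A.1 and Assumption 5.2,

$$\|Q_{\hat\theta}-Q^*\|_{2,\pi^*}^2\le\frac{\|\langle g,\Delta(\hat\theta)\rangle\|_{2,\pi^*}^2}{(1-\sqrt\gamma)^2}\le\frac{C_\Pi\|\Delta(\hat\theta)\|_\Gamma^2}{(1-\sqrt\gamma)^2}.$$

Apply Lemma A.4. □

### A.3 Proof of Theorem 5.5

Write $\Sigma_\rho=\Sigma+\rho I$ and $\hat\Sigma_\rho=\hat\Sigma+\rho I$. Let $Su=\langle\psi,u\rangle\in L_2(\mu)$, so that $S^*S=\Sigma$.

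**Step 1 (the preconditioner).** Define

$$\Xi=1+\rho^{-1/2}\|\Sigma_\rho^{-1/2}(\hat\Sigma-\Sigma)\|_{\rm HS}.$$

Then $\Xi-1$ is the norm of a sum of $T$ independent centered terms. Each has norm at most $2/(T\rho)\le2$, and their variances sum to at most $m/(T\rho)=1$. Rosenthal's inequality gives $\mathbb E\,\Xi^{12}\lesssim1$.

For any $v$, put $a=\|\Sigma_\rho^{1/2}v\|$ and $\hat a=\|\hat\Sigma_\rho^{1/2}v\|$. Since $\sqrt\rho\|v\|\le\hat a$,

$$a^2=\hat a^2+\langle v,(\Sigma-\hat\Sigma)v\rangle\le\hat a^2+(\Xi-1)a\hat a.$$

Hence $a\le\Xi\hat a$, that is, $\Sigma_\rho\preceq\Xi^2\hat\Sigma_\rho$. Consequently,

$$\|S\hat\Sigma_\rho^{-1}v\|\le\Xi^2\|\Sigma_\rho^{-1/2}v\|. \tag{11}$$

**Step 2 (bias and moments).** Condition on $\hat\Sigma$. By Assumption 5.4, write $b_{\theta_t}=Su+h$ with $\|u\|\le B$ and $\|h\|\le\zeta$. Then

$$\mathbb E_tU_t-b_{\theta_t}=S\hat\Sigma_\rho^{-1}\big[(\Sigma-\hat\Sigma-\rho I)u+S^*h\big]-h.$$

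By (11) and $\|\Sigma_\rho^{-1/2}S^*\|\le1$, its norm is at most $\Xi^3B\sqrt\rho+2\Xi^2\zeta\le3\Xi^3\epsilon_T$.

Also by (11), $\|U_t\|^2\le\Xi^4B^2\omega_t$, where $\omega_t=\|\Sigma_\rho^{-1/2}\psi(x_t)\|^2$. The $\omega_t$ are independent, have mean at most $m$, and are bounded by $T/m$. Therefore

$$\mathbb E\Big(\sum_{t\le T}\omega_t\Big)^2\le T^2m^2+T^2\le2T^2m^2.$$

Conditions 2 and 3 of Lemma A.2 thus hold with $p=2$ and $\epsilon=3\Xi^3\epsilon_T$. Condition 1 holds with equality, and $L=3\Xi^3\sqrt{C_\Pi}\ge1$.

**Step 3 (drift).** Take $\Lambda=2\sqrt{C_\Pi}$. By Lemma 3.1 and Assumption 5.2,

$$\mathcal E(\theta)\ge\|(I-\gamma P_*)(Q_\theta-Q^*)\|_{1,\pi^*}\ge0.$$

Put $e=Q_{\bar\theta}-Q^*$ and $f=e-\gamma P_*e$. Applying Lemma A.2 and then averaging over $\hat\Sigma$ gives

$$\mathbb E\|f\|_{1,\pi^*}^2\lesssim C_\Pi\epsilon_T^2\,\mathbb E\,\Xi^{12}\lesssim C_\Pi\epsilon_T^2. \tag{12}$$

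**Step 4 (value error).** Use Lemma A.1 with $q=\lceil\log(3T)/(1-\gamma)\rceil$. Since $\|e\|_\infty\le B+\zeta$, we get $\|e\|_{1,\pi^*}\le q\|f\|_{1,\pi^*}+2\epsilon_T$. Together with (12), this proves (4).

For (5), Assumption 5.1 and the definition of $\kappa$ give $\|e\|_{2,\pi^*}\le\kappa\|e\|_{1,\pi^*}+2\kappa\zeta$. Use Lemma A.1 with $q=\lceil2\log(2\kappa)/(1-\gamma)\rceil$, so that $\kappa\gamma^{q/2}\le1/2$. Rearranging yields

$$\|e\|_{2,\pi^*}\le2\kappa q\|f\|_{1,\pi^*}+4\kappa\zeta.$$

Now (12) completes the proof. □

### A.4 Proof of Proposition 5.6

Write $e=Q-Q^*$, $b=b_Q$ and $u=\exp(e_+/\lambda)-1$. All norms are in $L_2(d^{\pi^*})$, where $\gamma P_*$ has norm at most $\sqrt\gamma$.

Lemma 3.1 gives $e_-\le b_++\gamma P_*e_-$. Hence $\|e_-\|\le\|b_+\|/(1-\sqrt\gamma)$.

For the positive part, note that $V^Q-V^*=\lambda\log\sum_a\pi^*\exp(e/\lambda)$. Jensen's inequality gives $e+b\le\gamma\lambda\log(1+P_*u)$, and so

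$$\exp((e-b_-)/\lambda)\le(1+P_*u)^\gamma\le1+\gamma P_*u.$$

Since $e\le D$, the left side is at least $\exp(e/\lambda)-\exp(D/\lambda)b_-/\lambda$. Therefore $u\le\gamma P_*u+\exp(D/\lambda)b_-/\lambda$, and

$$\|e_+\|\le\lambda\|u\|\le\frac{\exp(D/\lambda)\|b_-\|}{1-\sqrt\gamma}.$$

Add the squares of the two bounds and apply Assumption 5.2. □

### A.5 Proof of Theorem 6.1

**Step 1 (the family).** Fix an integer $M$. There are two actions. The states are $s_0$, an absorbing state $\perp$ with zero reward, and triples $(j,t,z)$ with $1\le j\le d$, $1\le t\le M+1$ and $z=\pm1$.

- At $s_0$, action 1 has reward zero and leads to $(j,1,+1)$ with $j$ uniform. Action 2 has reward $-K$ and leads to $\perp$.
- At $(j,t,z)$, both actions have reward $\sigma z/\gamma$. For $t\le M$, both lead to $(j,t+1,z')$ with $\mathbb Ez'=\beta_j\gamma^{-t/2}$. Layer $M+1$ leads to $\perp$.

The unknown $\beta$ lies in a small closed cube centered at zero. The behavior policy plays action 1 at $s_0$ with probability $1/C_\Pi$ and is uniform elsewhere.

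The actions are equivalent away from $s_0$, and no transition enters $s_0$. Thus $Q^*_\beta$ is affine in $\beta$, and after rescaling it forms a realizable $d$-dimensional class. For $t\le M$,

$$(Q_\beta^*-Q_0^*)((j,t,z),a)=\sigma\beta_jF_t,\qquad F_t=\sum_{i=t}^M\gamma^{i-t}\gamma^{-i/2}=\gamma^{-t/2}\,\frac{1-\gamma^{(M-t+1)/2}}{1-\sqrt\gamma}.$$

For large $K$, we have $\pi^*\le C_\Pi\pi_b$ at $s_0$ and $\pi^*=\pi_b$ elsewhere. Assumption 5.2 therefore holds for every initial distribution. The target variance is at most $\sigma^2$ away from $s_0$. It is at most $\sigma^2$ at $s_0$ as well once the cube is small.

**Step 2 (fixing the data marginal).** At $\beta=0$, start from $s_0$ with probability $1-\eta'$ and from a uniform state otherwise. Let $\mu$ be the resulting behavior occupancy, with state marginal $\mu_S$. For general $\beta$, define

$$\nu_0^\beta=(\mu_S-\gamma\mu P_\beta)/(1-\gamma).$$

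On a small enough cube, this is a probability distribution, since it has full support at $\beta=0$. The flow equation has a unique solution, so $d^{\pi_b}=\mu$ for every $\beta$. A sample therefore depends on $\beta$ only through the law of $z'$.

**Step 3 (loss and information).** Fix $\eta\in(0,1)$. Let $d^\circ$ be the occupancy at $\beta=0$ of the policy that starts at $s_0$, plays action 1 and is then uniform. It gives the pairs with indices $(j,t)$ total mass $(1-\gamma)\gamma^t/d$. As $\eta'\to0$, their $\mu$-mass tends to $1/C_\Pi$ times that value.

Choose $K$ large, then $\eta'$ small, and then the cube small. We obtain $d^{\pi^*}\ge(1-\eta)d^\circ$ throughout the cube. The Fisher information about $\beta_j$ is

$$\sum_{t\le M}\frac{\mu(j,t)\gamma^{-t}}{1-\beta_j^2\gamma^{-t}}\le I:=(1+\eta)\frac{(1-\gamma)M}{C_\Pi d}.$$

Project $\hat Q_N$ onto the affine family in $L_2(d^\circ)$ restricted to the triples. Clip the coefficients to the cube and call the result $\hat\beta_N$. The features for different $j$ have disjoint supports there, so

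$$\|\hat Q_N-Q_\beta^*\|_{2,\pi^*}^2\ge(1-\eta)\frac{(1-\gamma)\sigma^2}{d}\Big(\sum_{t\le M}\gamma^tF_t^2\Big)\|\hat\beta_N-\beta\|^2. \tag{13}$$

**Step 4 (a fixed hard instance).** The risk $R_N(\beta)=\mathbb E_\beta\|\hat\beta_N-\beta\|^2$ is continuous, because the sample space is finite. Suppose that $\limsup_NNR_N(\beta)<c$ for every $\beta$. Then the closed sets

$$\{\beta:NR_N(\beta)\le c\text{ for all }N\ge N_0\},\qquad N_0=1,2,\dots,$$

cover the cube. By Baire's theorem, one of them contains a smaller cube. The van Trees inequality on that cube gives $c\ge d/I$ as $N\to\infty$. Hence $\sup_\beta\limsup_NNR_N(\beta)\ge d/I$.

By (13), the supremum in the theorem is at least

$$\frac{1-\eta}{1+\eta}\cdot\frac{C_\Pi d\sigma^2}{(1-\sqrt\gamma)^2}\cdot\frac1M\sum_{i=1}^M(1-\gamma^{i/2})^2.$$

Let $\eta\to0$ and $M\to\infty$. □

### A.6 Proof of Proposition 6.2

Both constructions start at $s_0$, have two actions and include an absorbing state $\perp$. Unspecified rewards are zero.

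**(a)** At $s_0$, action 1 leads to a uniform point of $\{\pm1\}^m$ and action 2 leads to $\perp$. Every $s\in\{\pm1\}^m$ is absorbing and has $\phi(s,a)=s/\sqrt m$. Its reward is $\pm1$ with mean $(1-\gamma)\langle\phi,\theta^\star\rangle$. Elsewhere $\phi=0$. Let $\Theta$ be the unit ball. The behavior policy plays action 1 at $s_0$ with probability $1/(2C_\Pi)$ and is uniform elsewhere.

Then $Q^*=\gamma\lambda\log2/(1-\gamma)+\langle\phi,\theta^\star\rangle$, the uniform policy is optimal, and $b_\theta=(1-\gamma)\langle\phi,\theta^\star-\theta\rangle$. All assumptions hold with $\psi=\phi$ and $B=2$.

The hypercube has $d^{\pi^*}$-mass $\gamma/2$, and Rademacher sums have kurtosis at most $3$. Since $\sqrt{6/\gamma}\le4$, we may take $\kappa=4$. After projecting $\hat Q$ onto the affine family, the loss is at least $\frac\gamma{2m}\|\hat\theta-\theta^\star\|^2$.

The Fisher information per coordinate is at most $(1-\gamma)^2/(C_\Pi m)$. The van Trees inequality with $h=m^{-1/2}$ bounds the worst-case loss below by

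$$\frac{\gamma/2}{N(1-\gamma)^2/(C_\Pi m)+10m}\ge\frac{C_\Pi m}{44(1-\gamma)^2N}.$$

**(b)** Label the actions $\pm1$. Let $h=1/(8p\sqrt N)$, $\Theta=[-h,h]$ and $\theta^\star\in\{\pm h\}$.

At $s_0$, action $a$ yields a reward $\pm1$ with mean $pa\theta^\star$. It leads to $y_a$ with probability $p$ and to $\perp$ otherwise. Under both actions, $y_a\to y_a'\to\perp$. At $y_a'$, action $-1$ has reward $-a\theta^\star$. The behavior policy is uniform at $s_0$ and plays $+1$ elsewhere.

Since $V^*(y_a')=(h-a\theta^\star)/2$,

$$Q^*(y_a,\cdot)=(h-a\theta^\star)/4,\qquad Q^*(s_0,a)=p(h+7a\theta^\star)/8.$$

Thus $Q^*=Q_0+\phi\theta^\star$ with $|\phi|\le1$. An optimal policy plays $\operatorname{sign}\theta^\star$ and then $+1$, so $C_\Pi=2$. Indicator features on the twelve state–action pairs satisfy Assumption 5.4 with $B\lesssim1$.

Direct calculation gives $\|\phi\|_{1,\pi^*}=p/2$ and $\|\phi\|_{2,\pi^*}^2\asymp p$. Hence $\kappa^2\asymp1/p$.

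The two data laws differ only in the rewards at $s_0$. Their Kullback–Leibler divergence is at most $3N(ph)^2=3/64$. Le Cam's two-point bound gives $\mathbb E(\hat\theta-\theta^\star)^2\gtrsim h^2$ for one of the two signs. The loss is then $\gtrsim ph^2\asymp\kappa^2/N$. □

## B Related Works

**Bellman residual minimization.** The PL approach originates with Kang et al. (2025). Anonymous (2026) and Kang and Jang (2026) are the closest predecessors of this paper. The $\sqrt\gamma$-contraction in Lemma A.1 appears in Corollary A.6 of Anonymous (2026) and in van der Laan and Kallus (2026). Table 1 compares the guarantees. The first three rows allow nonlinear classes that meet their conditions, whereas ours concern linear and kernel classes.

*Table 1: Guarantees for estimating $Q^*$ or minimizing its residual.*

| Work | Conditions beyond realizability and coverage | Procedure | Squared error |
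|---|---|---|---|
| Uehara et al. (2023) | realizable multiplier; coverage of $\pi^*$ started from the data | exact minimax solution | $O(N^{-1/2})$ in $L_2(\mu)$ |
| Anonymous (2026) | Jacobian conditioning, PL; auxiliary realizability (implicit) | ascent–descent | $O(1/N+T^{-\alpha})$, $\alpha\le\frac12$ |
| Kang and Jang (2026) | PL, quadratic growth, auxiliary realizability | ascent–descent | $O(1/N+1/T)$ for the residual |
| Theorem 5.3 | none | single pass | $O(1/\min\{N,T\})$, exact constant |
| Theorem 5.5 | auxiliary realizability | single pass | (4) and (5), finite sample |

**Convex formulations.** Relaxing the Bellman equation to an inequality is the basis of approximate linear programming (de Farias and Van Roy, 2003; Desai et al., 2012). Lu and Meyn (2023) study convergence rates toward the solution of such a relaxation with fixed test functions. That solution need not be $Q^*$. Uehara et al. (2023) use a soft relaxation with a quadratic objective and a realizable Lagrange multiplier. Lemma A.3 shows that, for a linear class, generic test functions recover $Q^*$ itself at the parametric rate.

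**Other guarantees for regularized control.** Van der Laan and Kallus (2026) obtain global convergence without completeness by annealing the temperature. They require occupancy-ratio estimates and small approximation error along the annealing path. Liu, Snyder and Wei (2026) prove $\epsilon^{-2}$ sample bounds for policy suboptimality under partial coverage, using confidence sets over general classes. Hao et al. (2026) and Liu (2026a) give fast offline rates for tabular models, and Liu (2026b) gives exact constants for tabular policy learning with a generative model. The hardness result of Foster et al. (2022) lets the instance grow with the sample size, so it does not conflict with Theorem 5.3.

**Techniques.** The potential $\|z_+\|^2$ comes from regret matching (Hart and Mas-Colell, 2000). Its cancellation against a descent estimate follows drift-plus-penalty analyses (Yu et al., 2017). The adaptive descent step follows Streeter and McMahan (2010). Gabbianelli et al. (2024) use covariance preconditioning in offline primal–dual methods for linear MDPs, and our comparison of covariance operators is in the style of Lin et al. (2017). Indicator test functions for conditional moment inequalities (Andrews and Shi, 2013) and corrections with nonparametrically estimated instruments (Newey, 1990) come from econometrics.
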